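# Information bounds for large-dimensional Fisher matrices with a divergent number of closely spaced spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian samples of comparable sizes $T$ and $n$ are observed in dimension $p$, with $p/n$ below and bounded away from one. We study the Fisher information that the eigenvalues of their Fisher matrix carry about one population eigenvalue, without restricting the number or size of the other spikes. When the relative gap at that eigenvalue is of larger order than $n^{-1/2}$, we give an explicit upper bound, which is exact up to $o(n)$ if $p\le T$. We then show how far the separation assumption of Xie, Zeng and Zhu can be weakened. The example has $q=o(n)$ unbounded spikes on a growing number of levels with common ratio $e^g$, and the target is a simple spike in the middle. Put $\omega=1/T+1/(n-p)$. If the other levels have multiplicity $m\to\infty$ and $g^2\le\pi^2\omega m/3$, the information is $o(n)$. If all spikes are simple and unknown and $\omega/q\ll g^2\ll\omega$, the Cramér–Rao bound is at least $\omega\exp\{(\pi^2+o(1))\omega/g^2\}$. Both constants are sharp when $p\le T$.

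**Keywords:** Cramér–Rao bound, Fisher information, Fisher matrix, Phase transition, Spiked population model.

## 1 Introduction

The comparison of two covariance matrices $\Sigma_1$ and $\Sigma_2$ is usually based on the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ of the Fisher matrix $\mathbf F=\mathbf S_2^{-1}\mathbf S_1$. Here
$$\mathbf S_1=\frac1T\Sigma_1^{1/2}\mathbf Y\mathbf Y^\top\Sigma_1^{1/2},\qquad \mathbf S_2=\frac1n\Sigma_2^{1/2}\mathbf Z\mathbf Z^\top\Sigma_2^{1/2},$$
and $\mathbf Y\in\mathbb R^{p\times T}$, $\mathbf Z\in\mathbb R^{p\times n}$ have independent standardized entries. In the spiked model, $\Sigma_2^{-1}\Sigma_1$ has $q$ eigenvalues $\lambda_1,\dots,\lambda_q>1$, and its other eigenvalues equal one.

For fixed $q$, the phase transition and the central limit theorem (CLT) for the outliers are due to Dharmawansa, Johnstone and Onatski [5] and Wang and Yao [12]. Xie, Zeng and Zhu [13] allowed $q=o(n^{1/6})$ unbounded spikes, under conditions on their sizes. Their error bound for $\hat\lambda_i/\lambda_i$ is at best of order $q^2/\sqrt n$. Their CLTs also require bounded multiplicities and a fixed ratio larger than one between distinct spikes. For Gaussian data and a simple spike, the relative variance in their CLT is asymptotically $2\omega$, where
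$$\omega=\frac1T+\frac1{n-p}.$$

When $q$ diverges, spikes can obscure one another, however far they are from the bulk. We ask how close they can be before the variance $2\omega$, and then the rate $n^{-1/2}$, is out of reach for every statistic built from the eigenvalues of $\mathbf F$.

We first review related work. Jiang, Hou, Bai and Li [9] extended the CLT for Fisher matrices to a general bulk. For one sample, Cai, Han and Pan [4] and Diaconu [6] proved CLTs with a growing number of separated spikes. These results concern particular statistics. The closest lower bounds are the local asymptotic normality of the spectrum for one supercritical spike [5] and the contiguity theorem of Johnstone and Onatski [10] for one subcritical spike. Both use a contour integral for a rank-one perturbation of the identity, and [5] leaves the likelihood analysis of several spikes open. For one sample with a general bulk, Dobriban [7] finds the best tests among linear spectral statistics.

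Our contributions, all for Gaussian data, are the following.

* For an arbitrary population spectrum, we bound the Fisher information about any one eigenvalue. For $p\le T$ we prove converse bounds, which give the exact first-order value when the relative gap is of larger order than $n^{-1/2}$ (Theorems 2.1 and 2.2).
* For a geometric ladder of $q=o(n)$ unbounded spikes, we locate the spacing at which the information ceases to be of order $n$ (Theorem 2.3). Without separation, no rate better than $\sqrt{q/n}$ is possible.
* For a ladder of simple, unknown spikes with spacing $\omega/q\ll g^2\ll\omega$, we show that the Cramér–Rao bound grows exponentially in $\omega/g^2$. The exponent is exact when $p\le T$ (Theorem 2.4).

The proofs do not use the joint density of the eigenvalues. We correlate a statistic with Hermite polynomials indexed by cycles. These correlations depend only on the first derivatives of its mean, and a matrix form of Newton interpolation recovers one derivative from them. The use of higher-order scores goes back to Bhattacharyya [2], and signed cycles are used for spiked likelihood ratios by Banerjee and Ma [1]. The converse bounds come from an unbiased estimator of the population characteristic polynomial. Its construction is in the spirit of finite free convolution [11], and its cycle expansion follows an idea of Bordenave, Chafaï and García-Zelada [3].

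Section 2 states the results and Section 3 proves them. Section 4 contains the technical lemmas.

## 2 Main results

### 2.1 Notations and assumptions

The next two assumptions are in force throughout.

**Assumption 2.1.** The entries of $\mathbf Y$ and $\mathbf Z$ are independent $\mathcal N(0,1)$ variables.

**Assumption 2.2.** For a constant $c_0\in(0,1)$, we have $c_0\le T/n\le c_0^{-1}$ and $p\le(1-c_0)n$.

The law of the eigenvalues of $\mathbf F$ depends only on the eigenvalues $\lambda_1,\dots,\lambda_p>0$ of $\Sigma_2^{-1}\Sigma_1$. We therefore take $\Sigma_2=\mathbf I$ and $\Sigma_1=\Lambda=\operatorname{diag}(\lambda_j)$.

A *spectral statistic* is a square-integrable function $f$ of $(\hat\lambda_1,\dots,\hat\lambda_p)$. The score for $\log\lambda_j$ in the full data is $s_j=\frac12(\sum_l y_{jl}^2-T)$. Put $\gamma_j(f)=\mathrm E(fs_j)$. This equals $\partial\,\mathrm Ef/\partial\log\lambda_j$ when $f$ is integrable near the given parameter. The Fisher information of the spectrum for $\log\lambda_i$ is
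$$I_i=\mathrm E\{\mathrm E(s_i\mid\hat\lambda_1,\dots,\hat\lambda_p)^2\}=\sup_f\frac{\gamma_i(f)^2}{\operatorname{Var}f}.$$
Thus $1/I_i$ is the Cramér–Rao bound when all other population eigenvalues are known.

For a given $i$, write
$$t_j=\frac{\lambda_j}{\lambda_i},\quad d_j=1-t_j,\quad \mathbf a_j=\Big(\frac{t_j}{\sqrt T},\frac1{\sqrt n}\Big)^\top,\quad \mathbf b=\mathbf a_i,\quad g_i=\min\Big\{1,\min_{j\ne i}\frac{|d_j|}{\sqrt{t_j}}\Big\}.$$
When the relative gap $g_i$ is positive, define
$$A_i=T+\sum_{j\ne i}\frac{t_j}{d_j},\qquad B_i=n-\sum_{j\ne i}\frac1{d_j},\qquad J_i=\frac12\Big(\frac{A_iB_i}{A_i+B_i}-\sum_{j\ne i}\frac{t_j}{d_j^2}\Big)_+ .$$
Note that $A_i+B_i=T+n-p+1>0$.

We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the $L^2$ norm, $(x)_k$ for the falling factorial and $e_k$ for the elementary symmetric polynomial. Let $N_-=\min(T,n)$ and $N_+=\max(T,n)$. Constants $C$ depend only on $c_0$, on any indicated subscript and, under Assumption 2.3 below, on $y$.

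### 2.2 Information for an arbitrary spectrum

**Theorem 2.1.** *For every spectrum and every $i$ with $g_i>0$,*
$$\sqrt{I_i}\le(1+Cn^{-1/5})\sqrt{J_i}+C(n/g_i)^{1/3}.\tag{2.1}$$
*In particular, $I_i\le J_i+o(n)$ whenever $\sqrt n\,g_i\to\infty$. If in addition $p\le T$, then $I_i=J_i+o(n)$.*

**Remark 2.1.** For a simple spike under the assumptions of the CLT in [13], $J_i\sim1/(2\omega)$. Hence the Gaussian variance obtained there is optimal. For a single fixed spike $1+h$, with $c=p/T$ and $y=p/n$,
$$J_i=\frac{p\,\{h^2-c-y(1+h)^2\}_+}{2h^2(c+y-cy)}+o(n),$$
which agrees with the threshold and the variance in [5].

The next theorem needs no gap. For $0<\eta\le1$, let
$$\tau_i(\eta)=\Big\|\sum_{j=1}^p\frac{\mathbf a_j\mathbf a_j^\top}{d_j^2+\eta^2t_j}\Big\|.$$

**Theorem 2.2.** *Let $0<\varepsilon<1$ and $0<\eta\le1$. For every spectrum and every $i$:*

*(a) if $\tau_i(\eta)\ge1+\varepsilon$, then $I_i\le C_\varepsilon\eta^{-2}$;*

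*(b) if $\tau_i(\eta)\le1-\varepsilon$, $p\le T$ and $n\ge C_\varepsilon$, then $I_i\ge C_\varepsilon^{-1}\eta^{-2}$.*

### 2.3 Limits on the separation of the spikes

**Assumption 2.3.** We have $p/n\to y\in(0,1)$ and $q=2\ell m+1=o(n)$, with $\ell\to\infty$. The spikes are a simple one, $\lambda_i=L$, and the levels $Le^{kg}$, $0<|k|\le\ell$, each of multiplicity $m$. Here $0<g\le1$ and $Le^{-\ell g}\to\infty$. The remaining eigenvalues equal one.

All these parameters may depend on $n$. The separation and multiplicity conditions of [13] correspond to fixed $g$ and $m$. Put
$$\kappa=\frac g{\sqrt{\omega m}}.$$

**Theorem 2.3.** *Suppose that Assumption 2.3 holds.*

*(a) If $\sqrt n\,g\to\infty$ and $\kappa\to\kappa_0\in(0,\infty]$, then*
$$2\omega I_i\le\Big(1-\frac{\pi^2}{3\kappa_0^2}\Big)_++o(1),$$
*with equality when $p\le T$. If $\kappa_0\le\pi/\sqrt3$, a change of $O(n^{-1/2})$ in $\log\lambda_i$ changes the law of the spectrum by $o(1)$ in total variation.*

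*(b) Let $\kappa\to0$ and $\rho=\min\{\sqrt{q/n},\,m/(ng)\}$, so that $\sqrt n\rho\to\infty$. For large $n$, $I_i\le C\rho^{-2}$, and $I_i\ge C^{-1}\rho^{-2}$ when $p\le T$. Moreover, consider all spectra with $q$ spikes of size at least $Le^{-\ell g}$, multiplicities at most $m$ and ratios between distinct spikes at least $e^g$. At one of them, any given eigenvalue-based estimator of the logarithm of the middle spike errs by at least $\rho/C$ with probability at least $1/3$.*

**Remark 2.2.** Taking $m=1$ and $g=(nq)^{-1/2}$ shows that the rate in the consistency theorem of [13] cannot be improved beyond $\sqrt{q/n}$. For Gaussian data, $q=o(n)$ and $\lambda_i\ge n/q$, this rate is attained by $(1-p/n)\hat\lambda_i$.

Indeed, setting the last $p-q$ rows of $\mathbf Y$ to zero changes each $\hat\lambda_j^{1/2}$ by $O_p(1)$, by Weyl's inequality. The nonzero eigenvalues then are those of $n\mathbf W^{-1}\Lambda_1^{1/2}(\mathbf W'/T)\Lambda_1^{1/2}$. Here $\Lambda_1$ contains the spikes, and $\mathbf W,\mathbf W'$ are $q\times q$ standard Wishart matrices with $n-p+q$ and $T$ degrees of freedom. Each is within relative distance $O_p(\sqrt{q/n})$ of its mean.

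When the other spikes are unknown, the Cramér–Rao bound is
$$V_i=\inf\{\operatorname{Var}f:\ f\text{ spectral},\ \gamma_j(f)=\mathbf 1_{\{j=i\}}\text{ for }1\le j\le q\}.$$
The non-spiked eigenvalues are still treated as known. Define
$$\Psi(\kappa)=\int_0^\infty e^{-t}\Big\{\frac{\sinh(\pi\sqrt t/\kappa)}{\pi\sqrt t/\kappa}\Big\}^2dt>1 .$$

**Theorem 2.4.** *Suppose that Assumption 2.3 holds with $m=1$.*

*(a) If $\kappa\to\kappa_0\in(0,\infty)$, then $\liminf V_i/(2\omega)\ge\Psi(\kappa_0)$.*

*(b) If $\kappa\to0$ and $q\kappa^2\to\infty$, then*
$$V_i\ge\omega\exp\Big\{(\pi^2+o(1))\frac{\omega}{g^2}\Big\},$$
*with equality when $p\le T$.*

**Remark 2.3.** For simple spikes, locally unbiased statistics lose the variance $2\omega$ at spacing $g\asymp n^{-1/2}$. At spacing $o(n^{-1/2})$, all eigenvalue-based estimators lose the uniform rate $n^{-1/2}$.

Knowing the neighbours makes a large difference. Let $p\le T$, $q\gg\log n$ and $g^2=a\omega/\log n$. Then $1/I_i\asymp(\log n)/n$, whereas $V_i=n^{\pi^2/a-1+o(1)}$, which diverges for $a<\pi^2$.

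The converse statements in our theorems concern $I_i$ and $V_i$. Apart from Remark 2.2, we do not construct estimators that attain the bounds over a whole class of spectra.

## 3 Proofs of the theorems

The upper bounds on $I_i$ follow from Lemma 4.2 by two choices of weights. The lower bound on $V_i$ uses the cycle inequality of Lemma 4.1 directly. The converses use the polynomial studied in Lemmas 4.3–4.5. All these lemmas are proved in Section 4.

Rescaling $\Sigma_1$, we take $\lambda_i=1$, so that $t_j=\lambda_j$. The quantity $I_i$ is lower semicontinuous in the spectrum, because the supremum defining it can be restricted to bounded $f$. So in proving (2.1) and Theorem 2.2(a) we may assume that the $\lambda_j$ are distinct.

**Proof of Theorem 2.1.** Let $\mathbf M=\sum_{j\ne i}\mathbf a_j\mathbf a_j^\top/d_j^2$ and $\mathbf N=\operatorname{diag}(\sqrt T,\sqrt n)$. Direct calculation gives
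$$\mathbf N(\mathbf I-\mathbf M)\mathbf N=\operatorname{diag}(A_i,B_i)-\Big(\sum_{j\ne i}\frac{t_j}{d_j^2}\Big)\mathbf 1\mathbf 1^\top .$$
Since $A_i+B_i>0$, it follows that $\|\mathbf M\|<1$ if and only if $J_i>0$. In that case
$$\mathbf b^\top(\mathbf I-\mathbf M)^{-1}\mathbf b=\frac1{2J_i}.\tag{3.1}$$
A nonnegative unit vector $\mathbf v$ satisfies $(\mathbf b^\top\mathbf v)^2\ge1/N_+$. Taking the Perron vector of $\mathbf M$, we get
$$\mathbf b^\top(\mathbf I-\chi\mathbf M)^{-1}\mathbf b\ge\frac1{N_+(1-\chi\|\mathbf M\|)}\qquad\text{if }0\le\chi\|\mathbf M\|<1.\tag{3.2}$$

If $ng_i^2\le8$, then (2.1) follows from $I_i\le T/2$. Otherwise put $\varepsilon=(ng_i^2)^{-1/3}\in[n^{-1/3},1/2]$ and $\chi=\min\{1,(1-\varepsilon)/\|\mathbf M\|\}$. Choose
$$w_j=\chi/d_j^2\quad(j\ne i),\qquad w_i=1/\{\mathbf b^\top(\mathbf I-\chi\mathbf M)^{-1}\mathbf b\}.$$
The matrix $\mathbf I-\chi\mathbf M-w_i\mathbf b\mathbf b^\top$ is positive semidefinite and singular. Hence these weights satisfy the hypotheses of Lemma 4.2, with $\beta\le3/g_i^2$. By (3.1) and (3.2), $w_i\le\max(2J_i,\varepsilon N_+)$. Each of $\sqrt{\varepsilon n}$, $\sqrt\beta/\varepsilon$ and $\beta/\sqrt{n\varepsilon^3}$ is at most $C(n/g_i)^{1/3}$, and the last term of (4.2) is bounded. This proves (2.1).

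For the converse, it suffices to consider subsequences with $J_i/n\to J>0$. Take $f_0$ and $(G,S)$ from Lemma 4.5, and let $h$ be the truncation of the identity map at $\pm R$. Since $s_i/\sqrt n$ is bounded in $L^2$, along a further subsequence
$$\frac{I_i}n\ge\frac{\gamma_i(h(f_0))^2}{n\operatorname{Var}h(f_0)}\longrightarrow\frac{[\mathrm E\{h(G)S\}]^2}{\operatorname{Var}h(G)} .$$
As $R\to\infty$, the right side tends to $1/\mathrm EG^2\ge J$. $\square$

**Proof of Theorem 2.2.** (a) Take $w_j=\{\tau_i(\eta)(d_j^2+\eta^2t_j)\}^{-1}$. Then $w_jd_j^2\le1-\varepsilon/2$ and $w_i\le\eta^{-2}$. Since $1+t_j^2=d_j^2+2t_j$, we have $\beta\le2\eta^{-2}$. Also $\beta\le N_+$, because $w_j|\mathbf a_j|^2\le1$. Lemma 4.2, with $\varepsilon/2$ in place of $\varepsilon$, gives the claim.

(b) Choose $z_0$ with $|z_0|=1$ and $|z_0-1|=\eta$. Then $|z_0-t_j|^2=d_j^2+\eta^2t_j$, and the hypothesis implies $\sum_j|z_0-t_j|^{-2}\le n$.

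Let $r=\delta n^{-1/2}$, with $\delta$ small in terms of $\varepsilon$. On the circle $|z-z_0|=r$ we have $|z-t_j|\ge(1-\delta)|z_0-t_j|$. So for large $n$ the vectors of Lemma 4.3, with $\nu=n-4$, satisfy $\|\sum_j\mathbf k_j\mathbf k_j^\top\|\le1-\varepsilon/2$. That lemma, with $\mathcal N=\emptyset$, yields
$$\|\hat P_{n-4}(z)/P(z)\|_2^2\le\det\Big(\mathbf I-\sum_j\mathbf k_j\mathbf k_j^\top\Big)^{-2}\le C_\varepsilon .$$
Lemma 4.4 now gives $\|f(z_0)\|_2\le C_\varepsilon|P(z_0)|$. Since $\mathrm Ef(z_0)=P(z_0)$ for every spectrum, $|\gamma_i(f(z_0))|=|P(z_0)|/\eta$. The result follows from $|\gamma_i(f(z_0))|^2\le I_i\|f(z_0)\|_2^2$. $\square$

**Proof of Theorem 2.3.** We first reduce the $2\times2$ sums to scalar ones. Let $u_j=(d_j^2+\eta^2t_j)^{-1}$ with $0\le\eta\le1$. Let $\mathcal E$ be a set of spike indices, with $i\notin\mathcal E$ if $\eta=0$, and put $\Delta=\sum_{j\in\mathcal E}t_ju_j$.

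From $\max(1,t_j)\le|d_j|+\sqrt{t_j}$ we get $\max(1,t_j)|d_j|u_j\le1+\sqrt{t_ju_j}$. The sum of these bounds over $\mathcal E$ is at most $q+\sqrt{q\Delta}=o(n+\Delta)$. For $j>q$ we have $t_j\to0$. Therefore
$$\sum_{j\in\mathcal E\text{ or }j>q}u_j\mathbf a_j\mathbf a_j^\top=\operatorname{diag}(0,p/n)+\Delta\,\mathbf b\mathbf b^\top+o(1+\Delta/n).\tag{3.3}$$
At level $k$ we have $t_ju_j=\{4\sinh^2(kg/2)+\eta^2\}^{-1}$.

(a) Take $\eta=0$, and let $\mathcal E$ contain all spikes but $i$. If $\kappa_0<\infty$, then $g\to0$, and dominated convergence gives
$$\omega\Delta=2\omega m\sum_{k=1}^\ell\frac1{4\sinh^2(kg/2)}\longrightarrow\frac{\pi^2}{3\kappa_0^2}.$$
This also holds for $\kappa_0=\infty$, since $\omega\Delta\le\pi^2/(3\kappa^2)$. The estimates above give $A_i=T+o(n)$, $B_i=n-p+o(n)$ and $\sum_{j\ne i}t_j/d_j^2=\Delta+o(n)$. Theorem 2.1 proves the first claim.

The calculation is uniform under a shift of $\log\lambda_i$ by $O(n^{-1/2})=o(g)$. For every event $\mathcal A$ determined by the spectrum,
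$$|\partial\Pr(\mathcal A)/\partial\log\lambda_i|\le\sqrt{I_i}/2.\tag{3.4}$$
Integrating (3.4) proves the second claim.

(b) For large $n$ we have $\rho\ge\sqrt{m/n}$, so $g=o(\rho)$. Also $\rho\to0$. Let $\eta=a\rho$ with $a\le1$ fixed, and allow the middle spike to be multiplied by $e^s$, $0\le s\le\eta$. The lower half of the ladder alone gives
$$\Delta\ge\frac{m\min(\ell,\lfloor\eta/g\rfloor)}{C\eta^2}\ge\frac1C\min\Big(\frac q{\eta^2},\frac m{g\eta}\Big)\ge\frac n{Ca}.$$
For small $a$, (3.3) gives $\tau_i(\eta)\ge2$. Hence $I_i\le C\rho^{-2}$, uniformly in $s$ and wherever the upper half of the ladder lies.

Now multiply the upper half by $e^\rho$. For $0\le s\le a\rho$, the resulting spectra belong to the stated class, and the moving spike remains the middle one. By (3.4), the laws at $s=0$ and $s=\delta\rho$ are within $1/3$ in total variation for a small constant $\delta$. Under one of them, any estimator errs by at least $\delta\rho/2$ with probability at least $1/3$.

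Finally, return to the original ladder and take $\eta=a\rho$ with $a$ large. Summing over all spikes,
$$\Delta\le\eta^{-2}+\min\{q/\eta^2,\ \pi m/(g\eta)\}\le Cn/a .$$
Thus $\tau_i(\eta)\le y+C/a+o(1)$, and Theorem 2.2(b) applies. $\square$

**Proof of Theorem 2.4.** Fix a small $\varepsilon>0$ and put $M=\lceil1/(\varepsilon\kappa^2)\rceil$. For large $n$ we have $M\le\ell$. Let $\mathcal N$ consist of the spikes at levels $|k|\le M$. Since $n\kappa^2\to\infty$, we have $Mg\to0$. Hence $t_j\to1$ uniformly on $\mathcal N$, and $|d_j|\sim|k|g$ at level $k\ne0$.

*Lower bound.* We use the notation of Lemma 4.1. Consider $\sum_\Gamma\zeta_\Gamma R_\Gamma$, where $\Gamma$ runs over the cycles in $\mathcal N$ through $i$. We first lower its cost by routing the edges of colour 2 through non-spiked indices.

For distinct $l_1,\dots,l_r>q$, telescoping gives
$$x=\frac{x^{r+1}}{\prod_{u\le r}(x-t_{l_u})}-\sum_{s=1}^r\frac{t_{l_s}x^s}{\prod_{u\le s}(x-t_{l_u})}.\tag{3.5}$$
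Apply this to an edge $j\to j'$ of colour 2. The first term represents the path $j\to l_1\to\dots\to l_r\to j'$ in colour 2. The $s$-th correction represents the path through $l_1,\dots,l_s$ whose last edge has colour 1. Its coefficient is $-(t_{l_s}/t_{j'})^{1/2}=o(1)$.

Average (3.5) over $0\le r\le R$ with probabilities $\pi_r\propto y^r$, independently for each such edge. Average also over all choices of the inserted indices, taken distinct throughout the cycle. The rational function is unchanged, and the new cycles have length at most $K=(R+1)(2M+1)=o(n)$.

Each new cycle determines the original cycle and the types of the inserted paths. A pattern with $v$ inserted indices is spread evenly over $(p-q)_v\ge(p-q-K)^v$ cycles. So the factor $n$ that an edge of colour 2 contributed to the cost is replaced by at most
$$n\sum_{r=0}^R\pi_r^2y^{-r}+o(n)=\frac n{\sum_{r=0}^Ry^r}+o(n)\le\tilde n:=(1+\varepsilon)(n-p),$$
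if $R$ is a large constant.

Let $\tilde N_\Gamma$ be $N_\Gamma$ with $\tilde n$ in place of $n$. By (4.1),
$$\Big(\sum_\Gamma\zeta_\Gamma\langle R_\Gamma\rangle\Big)^2\le\tfrac12e^{K^2/N_-}\operatorname{Var}(f)\sum_\Gamma\zeta_\Gamma^2\tilde N_\Gamma .$$
Strictly, (4.1) is applied to bounded $f$ after a small perturbation that makes the non-spiked eigenvalues distinct. The left side involves residues only at the spikes. We can therefore remove the perturbation by continuity, and then pass to $f\in L^2$.

Let $f$ be admissible for $V_i$, so that $\langle R_\Gamma\rangle=\operatorname{Res}_{x=1}R_\Gamma$. Choose $\zeta_\Gamma=\langle R_\Gamma\rangle/\tilde N_\Gamma$. In $\sum_\Gamma\langle R_\Gamma\rangle^2/\tilde N_\Gamma$, each vertex $j\ne i$ contributes $d_j^{-2}$. After summing over colours, each edge contributes $t_jt_{j'}/T+1/\tilde n$. With $\tilde\omega=(1-2\varepsilon)\omega$ and $v!=\int_0^\infty t^ve^{-t}dt$, we obtain
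$$V_i\ge2e^{-K^2/N_-}\,\tilde\omega\int_0^\infty e^{-t}\prod_{k=1}^M\Big(1+\frac{\tilde\omega t}{k^2g^2}\Big)^2dt .$$
The omitted factors $k>M$ have product at most $e^{2\varepsilon t}$. Euler's product for $\sinh$ then gives
$$\frac{V_i}{2\omega}\ge e^{-K^2/N_-}\,\frac{1-2\varepsilon}{1+2\varepsilon}\,\Psi\Big(\kappa\sqrt{\frac{1+2\varepsilon}{1-2\varepsilon}}\Big).$$
Here $K^2/N_-=o(\kappa^{-2})$. Laplace's method shows that $\log\Psi(\kappa)\sim\pi^2/\kappa^2$ as $\kappa\to0$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (a) and the inequality in (b).

*Upper bound.* Let $\kappa\to0$ and $p\le T$. Put $P_i(z)=\prod_{j\ne i}(\lambda_j-z)$, and take $f(z)$ from Lemma 4.4. The statistic $f(1)/P_i(1)$ is admissible for $V_i$. Since $\sum_{j\ne i}d_j^{-2}\le C/g^2$, the lemma applies with $z_0=1$, $P_*=P_i$ and $r=\varepsilon g$. It gives
$$V_i\le C(\varepsilon\kappa)^{-4}r^2\sup_{|z-1|=r}\|\hat P_{n-4}(z)/P(z)\|_2^2.$$

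Apply Lemma 4.3 with the set $\mathcal N$, for which $\varrho\to1$. On the circle, $\sqrt\varrho\,\mathbf k_j$ is entrywise at most

* $2\mathbf b/r$ for $j=i$;
* $(1+C\varepsilon)\mathbf b/(|k|g)$ at the levels $0<|k|\le M$;
* $(1+C\varepsilon)\mathbf a_j/|d_j|$ for $j\notin\mathcal N$.

Replace the vectors by these bounds, and let $\mathbf M'$ be the sum of their outer products over $j\notin\mathcal N$. The spikes outside $\mathcal N$ have $\omega\Delta\le2\varepsilon$. By (3.3), $\|\mathbf M'\|$ is bounded away from one and
$$\omega':=\mathbf b^\top(\mathbf I-\mathbf M')^{-1}\mathbf b\le(1+C\varepsilon)\omega.$$

The exponential in (4.5) changes the covariance of $\mathbf g$ and $\mathbf g'$ to $(\mathbf I-\mathbf M')^{-1}$, and produces the bounded factor $\det(\mathbf I-\mathbf M')^{-2}$. Under the new law, $(|\mathbf b^\top\mathbf g|^2+|\mathbf b^\top\mathbf g'|^2)/\omega'$ has density $te^{-t}$. Using Euler's product again,
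$$V_i\le C\omega(\varepsilon\kappa)^{-4}\int_0^\infty t(1+t)\exp\{-t+2\pi(1+C\varepsilon)\sqrt t/\kappa\}\,dt .$$
Thus $\limsup\kappa^2\log(V_i/\omega)\le(1+C\varepsilon)\pi^2$, and $\varepsilon$ is arbitrary. $\square$

## 4 Some technical lemmas

We keep $\lambda_i=1$. Colons and $\diamond$ denote Wick products of Gaussian polynomials. We use three standard facts from [8]:

* The covariance of two Wick monomials is the sum, over bijections between their factors, of the products of covariances.
* The product of two chaos elements is the sum over all contractions of their kernels.
* All $L^r$ norms, $1\le r<\infty$, are equivalent on polynomials of bounded degree.

A *cycle* $\Gamma$ of length $k\ge1$ is a sequence of distinct indices $j_1,\dots,j_k$, taken up to rotation, with a colour in $\{1,2\}$ on each edge $j_s\to j_{s+1}$. Here $j_{k+1}=j_1$. Let $k_1$ and $k_2$ count the edges of each colour. Give edge $s$ the weight $E_s(x)=(t_{j_s}t_{j_{s+1}})^{1/2}$ in colour 1 and $E_s(x)=x$ in colour 2. Let $\mathbf G_s$ be $\mathbf Y\mathbf Y^\top$ or $\mathbf Z\mathbf Z^\top$ accordingly. Define
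$$R_\Gamma(x)=\prod_s\frac{E_s(x)}{x-t_{j_s}},\qquad N_\Gamma=T^{k_1}n^{k_2},\qquad \Xi_\Gamma=(-1)^{k_2}:\!\prod_s(\mathbf G_s)_{j_sj_{s+1}}\!:\,.$$
For a spectral statistic $f$ and a rational function $R$, put
$$\langle R\rangle=\sum_j\gamma_j(f)\operatorname{Res}_{x=t_j}\frac{R(x)}x.$$
We call $\sum\zeta_\Gamma^2N_\Gamma$ the *cost* of the combination $\sum\zeta_\Gamma R_\Gamma$.

**Lemma 4.1.** *Let the $\lambda_j$ be distinct. For every spectral statistic $f$ and all real coefficients on cycles of length at most $K$,*
$$\Big\langle\sum_\Gamma\zeta_\Gamma R_\Gamma\Big\rangle^2\le\tfrac12e^{K^2/N_-}\operatorname{Var}(f)\sum_\Gamma\zeta_\Gamma^2N_\Gamma.\tag{4.1}$$

**Proof.** We may take $f$ bounded. As $\mathrm E\Xi_\Gamma=0$, by the Cauchy–Schwarz inequality it suffices to prove
$$\mathrm E(f\Xi_\Gamma)=2\langle R_\Gamma\rangle,\qquad \mathrm E\Big(\sum\zeta_\Gamma\Xi_\Gamma\Big)^2\le2e^{K^2/N_-}\sum\zeta_\Gamma^2N_\Gamma .$$

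Give the columns of $\mathbf Y$ and $\mathbf Z$ covariances $\mathbf I+\mathbf E_1$ and $\mathbf I-\mathbf E_2$. Here $\mathbf E_\alpha$ is the sum of $\epsilon_s(\mathbf e_{j_s}\mathbf e_{j_{s+1}}^\top+\mathbf e_{j_{s+1}}\mathbf e_{j_s}^\top)$ over the edges of colour $\alpha$. The heat equation for the Gaussian density gives $\mathrm E(f\Xi_\Gamma)=\partial_{\epsilon_1}\cdots\partial_{\epsilon_k}\mathrm Ef$ at $\epsilon=0$.

The mean of $f$ is a smooth function of the roots $t_j(\epsilon)$ of $\det(x-\Lambda-\mathbf V)$, where $\mathbf V=\Lambda^{1/2}\mathbf E_1\Lambda^{1/2}+x\mathbf E_2$. The argument principle and integration by parts give, on a small circle around $t_j$,
$$\log\frac{t_j(\epsilon)}{t_j}=\frac1{2\pi\mathrm i}\oint\sum_{r\ge1}\frac1r\operatorname{tr}\{(x-\Lambda)^{-1}\mathbf V\}^r\,\frac{dx}x .$$
A squarefree monomial in the $\epsilon_s$ arises from a closed walk that uses each of its edges once. No such walk exists for a nonempty proper subset of the edges of $\Gamma$. For the full set there are $2k$ walks, counting starting points and directions.

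Thus every proper mixed derivative of $\log t_j(\epsilon)$ vanishes at zero, and the full one equals $2\operatorname{Res}_{t_j}R_\Gamma(x)/x$. In the chain rule only the first derivatives $\gamma_j(f)$ survive. This proves the first identity.

The covariance $\mathrm E\Xi_\Gamma\Xi_{\Gamma'}$ is a sum over bijections between half-edges that preserve vertices and colours. Such a bijection pulls the edges of $\Gamma'$ back to a colour-preserving perfect matching of the half-edges of $\Gamma$. It contributes $T^{l_1}n^{l_2}$, where $l_\alpha$ counts the loops of colour $\alpha$ formed by this matching together with the edges of $\Gamma$.

Each matching comes from at most two pairs consisting of a cycle $\Gamma'$ and a bijection, one for each orientation. The sum over all matchings is $\prod_{s<k_1}(T+2s)\prod_{s<k_2}(n+2s)$. Therefore
$$\sum_{\Gamma'}\mathrm E\Xi_\Gamma\Xi_{\Gamma'}\le2e^{K^2/N_-}N_\Gamma.$$
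All these covariances are nonnegative, so $2|\zeta_\Gamma\zeta_{\Gamma'}|\le\zeta_\Gamma^2+\zeta_{\Gamma'}^2$ completes the proof. $\square$

**Lemma 4.2.** *Let the $\lambda_j$ be distinct. Given $w_1,\dots,w_p>0$, put $\mathbf H_j=w_j\mathbf a_j\mathbf a_j^\top$, $\theta_j=w_jd_j^2$, $\Theta=\sum_j\theta_j\mathbf H_j$ and $\beta=\max_{j\ne i}w_j(1+t_j^2)$. Suppose that $\|\sum_j\mathbf H_j\|=1$, that all $\theta_j\le1$, and that $\|\Theta\|\le1-\varepsilon$. Then*
$$\sqrt{2I_i}\le(1+Cn^{-1/5})\sqrt{w_i}+C\Big\{\frac{\sqrt\beta}\varepsilon+\frac\beta{\sqrt{n\varepsilon^3}}+\sqrt n\,e^{-\varepsilon n^{2/5}/2}\Big\}.\tag{4.2}$$

**Proof.** Let $\mathbf r$ be the Perron vector of $\sum_j\mathbf H_j$, normalized by $\mathbf b^\top\mathbf r=1$. Then $|\mathbf r|^2\le N_+$ and $\mathbf H_i\mathbf r=w_i\mathbf b$. With $\mathbf D(x)=\operatorname{diag}(1,x)$,
$$\frac{\mathbf I}{x-1}=\frac{d_j\mathbf D(x)}{(x-t_j)(x-1)}+\frac{\mathbf D(t_j)}{x-t_j},\qquad \mathbf H_j\mathbf D(t_j)\mathbf r=w_jt_j\mathbf a_j.\tag{4.3}$$
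For a word $\mathbf j=(j_1,\dots,j_k)$ of distinct indices other than $i$, possibly empty, set
$$\Pi_{\mathbf j}=\mathbf b^\top\mathbf D(x)\prod_{s=1}^k\frac{d_{j_s}\mathbf H_{j_s}\mathbf D(x)}{x-t_{j_s}}.$$
In $\Pi_{\mathbf j}\mathbf r/(x-1)$, substitute $\mathbf r=\sum_j\mathbf H_j\mathbf r$ and apply (4.3) to the terms with $j\notin\mathbf j\cup\{i\}$. Iterating $K=\lceil n^{2/5}\rceil$ times gives the exact identity
$$\begin{aligned}\frac{\mathbf b^\top\mathbf D(x)\mathbf r}{x-1}={}&\sum_{|\mathbf j|<K}\frac{\Pi_{\mathbf j}w_i\mathbf b}{x-1}+\sum_{|\mathbf j|<K}\frac{\Pi_{\mathbf j}\sum_{j\in\mathbf j}\mathbf H_j\mathbf r}{x-1}\\&+\sum_{|\mathbf j|=K}\frac{\Pi_{\mathbf j}\mathbf r}{x-1}+\sum_{|\mathbf j|<K}\sum_{j\notin\mathbf j\cup\{i\}}\frac{\Pi_{\mathbf j}w_jt_j\mathbf a_j}{x-t_j}.\end{aligned}\tag{4.4}$$
The value of $\langle\cdot\rangle$ on the left side is $\gamma_i(f)$. We bound the cost of each of the four sums.

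Write $\phi_j^1=t_j$ and $\phi_j^2=1$, so that $(\mathbf H_j)_{\alpha\alpha'}=w_j\phi_j^\alpha\phi_j^{\alpha'}b_\alpha b_{\alpha'}$. Expand $\Pi_{\mathbf j}\mathbf v/(x-1)$ over the colours $\alpha_0,\dots,\alpha_k$ of the cycle $(i,j_1,\dots,j_k)$. The coefficients are
$$\zeta_\Gamma=b_{\alpha_0}v_{\alpha_k}\prod_s\frac{d_{j_s}(\mathbf H_{j_s})_{\alpha_{s-1}\alpha_s}}{(\phi_{j_s}^{\alpha_{s-1}}\phi_{j_s}^{\alpha_s})^{1/2}},\qquad\text{so}\qquad \zeta_\Gamma^2N_\Gamma=b_{\alpha_0}\prod_s(\theta_{j_s}\mathbf H_{j_s})_{\alpha_{s-1}\alpha_s}\frac{v_{\alpha_k}^2}{b_{\alpha_k}} .$$
These costs are nonnegative, so we may drop distinctness when bounding their sums.

The first sum costs at most $w_i^2\mathbf b^\top(\mathbf I-\Theta)^{-1}\mathbf b$. This is at most $w_i$, because $\mathbf I-\Theta\succeq w_i\mathbf b\mathbf b^\top$.

If $|\mathbf v|\le B$ for all words of length $k$, their total cost is at most $CB^2(1-\varepsilon)^k$. In the second sum $|\mathbf v|\le Ck\beta/\sqrt n$, so it costs at most $C\beta^2/(n\varepsilon^3)$. The third sum costs at most $Cn(1-\varepsilon)^K$.

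In the fourth sum, the vertex $j$ replaces $i$ and $\mathbf v=w_jt_j\mathbf a_j$. The formula for $\zeta_\Gamma^2N_\Gamma$ must then be divided by $\phi_j^{\alpha_0}\phi_j^{\alpha_k}$. The factors outside the product become
$$w_j(t_j/\phi_j^{\alpha_0})^2(\mathbf H_j)_{\alpha_k\alpha_0}\le\beta(\mathbf H_j)_{\alpha_k\alpha_0}.$$
A cycle of length $k+1$ occurs $k+1$ times. By the Cauchy–Schwarz inequality, this sum costs at most
$$\beta\sum_k(k+1)\operatorname{tr}\Big(\Theta^k\sum_j\mathbf H_j\Big)\le2\beta/\varepsilon^2.$$

The square root of the cost is a norm in the coefficients. Applying Lemma 4.1 to (4.4) proves (4.2). $\square$

For the next lemma, let $\mathbf Z$ have $\nu$ columns, with $p\le\min(T,\nu)$. Put $\mathbf W_1=\Lambda^{1/2}\mathbf Y\mathbf Y^\top\Lambda^{1/2}$ and $\mathbf W_2=\mathbf Z\mathbf Z^\top$. Define
$$P(z)=\prod_j(\lambda_j-z),\qquad Q_\nu(z)=\sum_{k=0}^p\frac{(-z)^{p-k}e_k(\mathbf W_2^{-1}\mathbf W_1)}{(T)_k(\nu)_{p-k}},\qquad \hat P_\nu=\det(\mathbf W_2)\,Q_\nu ,$$
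where $e_k$ is applied to the eigenvalues. Let $\mathbf g,\mathbf g'$ be independent standard complex Gaussian vectors in $\mathbb C^2$. For $P(z)\ne0$, set
$$\mathbf k_j=\frac{(\lambda_j/\sqrt T,\ |z|/\sqrt\nu)^\top}{|\lambda_j-z|},\qquad \xi_j=|\mathbf k_j^\top\mathbf g|^2+|\mathbf k_j^\top\mathbf g'|^2 .$$

**Lemma 4.3.** *We have $\mathrm E\hat P_\nu=P$. For any proper subset $\mathcal N$ of $\{1,\dots,p\}$ and $\varrho=p/(p-|\mathcal N|)$,*
$$\Big\|\frac{\hat P_\nu(z)}{P(z)}\Big\|_2^2\le\mathrm E\Big[\prod_{j\in\mathcal N}(1+\varrho\xi_j)\exp\Big(\varrho\sum_{j\notin\mathcal N}\xi_j\Big)\Big].\tag{4.5}$$
*The right side is nondecreasing in each entry of each $\mathbf k_j$.*

**Proof.** Let $\mathbf X=(\Lambda^{1/2}\mathbf Y,\mathbf Z)$, and give its two blocks of columns the colours 1 and 2. By the Cauchy–Binet formula,
$$\hat P_\nu(z)=\sum_\sigma\sum_\pi\frac{\operatorname{sgn}(\pi)(-z)^{k_2}}{(T)_{k_1}(\nu)_{k_2}}\prod_{j}X_{j,\sigma(j)}X_{j,\sigma(\pi j)} .$$
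Here $\sigma$ runs over injections from rows to columns, $\pi$ runs over permutations of the rows, and $k_\alpha$ counts the columns of colour $\alpha$ in the image of $\sigma$.

Split each factor into its Wick product and its mean. The mean vanishes unless $\pi j=j$. Summing over the values of $\sigma$ on the rows where the mean is taken gives
$$\hat P_\nu(z)=\sum_SU_S(z)\prod_{j\notin S}(\lambda_j-z).\tag{4.6}$$
Here $U_S$ is the preceding double sum for the row set $S$, with Wick products. We have $U_\emptyset=1$, and the $U_S$ are orthogonal because the rows are independent. In particular, $\mathrm E\hat P_\nu=P$.

In $\mathrm E|U_S|^2$, the two factors in each row are paired either in order or crosswise. For the second injection to be injective, the crosswise rows must form a union of cycles of $\pi$. This gives $2^{\operatorname{cyc}(\pi)}$ choices, each preserving the cycle type and the image of $\sigma$. Counting the injections with a given colouring $\alpha$, we find
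$$\mathrm E|U_S|^2=\sum_\pi2^{\operatorname{cyc}(\pi)}\sum_{\alpha:S\to\{1,2\}}\frac{|z|^{2k_2}\prod_{j\in S}\phi_j^{\alpha(j)}\phi_j^{\alpha(\pi j)}}{(T)_{k_1}(\nu)_{k_2}} .$$
For $k=|S|$, we have $(T)_{k_1}(\nu)_{k_2}\ge T^{k_1}\nu^{k_2}(p)_k/p^k$. Hence
$$\frac{\mathrm E|U_S|^2}{\prod_{j\in S}|\lambda_j-z|^2}\le\frac{p^k}{(p)_k}\sum_\pi2^{\operatorname{cyc}(\pi)}\prod_{j\in S}\mathbf k_j^\top\mathbf k_{\pi j}=\frac{p^k}{(p)_k}\mathrm E\prod_{j\in S}\xi_j.\tag{4.7}$$
The last equality is Wick's formula. Used with repeated indices, it also proves the monotonicity claim.

Let $p'=p-|\mathcal N|$. Maclaurin's inequality gives
$$e_v(\xi_j:j\notin\mathcal N)\le\frac{(p')_v}{p'^{\,v}\,v!}\Big(\sum_{j\notin\mathcal N}\xi_j\Big)^v.$$
Also $(p)_{u+v}\ge p'^{\,u}(p')_v$ for $u\le|\mathcal N|$. Summing (4.7) over the sets with $u$ elements in $\mathcal N$ and $v$ outside, and then over $u$ and $v$, proves (4.5). $\square$

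**Lemma 4.4.** *Let $p\le T$ and let $n$ be large. There is a polynomial $f(z)$, whose coefficients are spectral statistics, such that $\mathrm Ef(z)=P(z)$ for every spectrum. It has the following property. Let $|z_0|=1$ and $0<r\le n^{-1/2}$. Let $P_*(z)=\prod_{j\in\mathcal J}(\lambda_j-z)$, where $\sum_{j\in\mathcal J}|\lambda_j-z_0|^{-2}\le(2r)^{-2}$. Then*
$$\Big\|\frac{f(z_0)}{P_*(z_0)}\Big\|_2\le\frac C{nr^2}\sup_{|z-z_0|=r}\Big\|\frac{\hat P_{n-4}(z)}{P_*(z)}\Big\|_2,$$
*where the norm on the right is computed with $n-4$ columns in $\mathbf Z$.*

**Proof.** Let $\mathrm E_\nu$ denote expectation when $\mathbf Z$ has $\nu$ columns. The Wishart density gives $\mathrm E_\nu\{\det(\mathbf W_2)\,h\}=(\nu)_p\mathrm E_{\nu+2}h$. Therefore $f=(n-2)_pQ_{n-2}$ satisfies $\mathrm E_nf=P$.

Put $h=(n-2)_pQ_{n-4}/P_*$. Two applications of the same identity give
$$\mathrm E_n|h|^2=\frac{(n-2)(n-3)}{(n-p-2)(n-p-3)}\,\mathrm E_{n-4}|\hat P_{n-4}/P_*|^2,$$
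and the prefactor is bounded. Comparing coefficients,
$$f=\frac{(n-2-z\partial_z)(n-3-z\partial_z)}{(n-2)(n-3)}\,(P_*h).$$
At $z_0$ we have $|P_*'/P_*|\le\sqrt p/r$ and $|P_*''/P_*|\le p/r^2$. The function $h$ is analytic on $|z-z_0|\le r$. By Cauchy's formula, its $k$-th derivative at $z_0$ has $L^2$ norm at most $k!\,r^{-k}\sup_{|z-z_0|=r}\|h(z)\|_2$. The product rule now gives the bound. $\square$

**Lemma 4.5.** *Suppose that $p\le T$, $\sqrt n\,g_i\to\infty$ and $J_i/n\to J>0$. There are functions $f_0$ of the eigenvalues of $\mathbf F$ such that, along a subsequence, $(f_0,s_i/\sqrt n)$ converges in law to a centered Gaussian pair $(G,S)$ with $\mathrm E(GS)=1$ and $\mathrm EG^2\le1/J$.*

**Proof.** Let $P_i(z)=\prod_{j\ne i}(\lambda_j-z)$. For $u\in\{0,1\}$, put $z_u=1+u/\sqrt n$ and $X_u=\sqrt n\,\hat P_n(z_u)/P_i(z_u)$. Set $f_0=X_0/(X_0-X_1)$, with $f_0=0$ if the denominator vanishes. This is a function of the eigenvalues, because $\det\mathbf W_2$ cancels.

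By (4.6), $X_u=\sum_k(\mathcal W_k-u\mathcal Z_k)$, where
$$\mathcal Z_k=\sum_{|S|=k,\ i\notin S}\frac{U_S(z_u)}{\prod_{j\in S}(\lambda_j-z_u)},\qquad \mathcal W_k=\sqrt n\sum_{|S|=k,\ i\in S}\frac{U_S(z_u)}{\prod_{j\in S\setminus i}(\lambda_j-z_u)} .$$

*Step 1: tails.* By (3.1) and (3.2), $\|\mathbf M\|$ is bounded away from one. Since $|d_j|\ge g_i/2$, we have $\lambda_j-z_u=-d_j(1+o(1))$ uniformly in $j\ne i$. Hence $\sum_{j\ne i}\xi_j\le(1-\delta)(|\mathbf g|^2+|\mathbf g'|^2)$ for some fixed $\delta>0$. The $k$-th moment of $|\mathbf g|^2+|\mathbf g'|^2$ is $(k+3)!/6$. By (4.7) and Maclaurin's inequality,
$$\|\mathcal Z_k\|_2^2+\|\mathcal W_k\|_2^2\le C(k+1)^4(1-\delta)^{k-1}.$$
It therefore suffices to identify the joint limit for bounded $k$.

*Step 2: reduction to single cycles.* Replace $z_u$ by $1$ and the falling factorials by powers. This changes each coefficient by a factor $1+o(1)$, uniformly. Let $\mathcal C_k$ and $\mathcal D_k$ be the resulting parts of $\mathcal Z_k$ and $\mathcal W_k$ in which $\pi$ is a single cycle.

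List each cycle from a starting vertex, which is $i$ for $\mathcal D_k$ and is averaged over for $\mathcal C_k$. This represents both variables by kernels with $2k$ slots, each slot being an entry of $(\mathbf Y,\mathbf Z)$. Cyclically adjacent slots share a row and a column alternately. The squared norms of the kernels are at most $\operatorname{tr}\mathbf M^k$ and $n\mathbf b^\top\mathbf M^{k-1}\mathbf b$, so they are bounded.

Prescribing the column at one position leaves squared norm $O(1/n)$. Prescribing a row $j\ne i$ replaces one factor $\mathbf M$ by $\mathbf a_j\mathbf a_j^\top/d_j^2$, and leaves $O(1/(ng_i^2))$. Both are $o(1)$, uniformly. So in a tensor product of such kernels, the terms in which two cycles share a column or a row other than $i$ have norm $o(1)$.

Decomposing $\pi$ into cycles, we conclude that, up to $o(1)$ in $L^2$, $\mathcal Z_k$ and $\mathcal W_k$ are the parts of degree $2k$ of
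$$\exp^\diamond\Big(\sum_l\mathcal C_l\Big)\qquad\text{and}\qquad\Big(\sum_l\mathcal D_l\Big)\diamond\exp^\diamond\Big(\sum_l\mathcal C_l\Big).$$

*Step 3: Gaussian limits.* Split the slots of one kernel into two nonempty groups, and view the kernel as a matrix. The cycle is cut in at least two places, so the groups share a column or a row other than $i$. The matrix is block diagonal in that index, and Step 2 shows that its operator norm is $o(1)$. This property survives symmetrization. It also holds for the kernel of $s_i/\sqrt n$.

Consequently, a nonempty contraction of two of these kernels is $o(1)$ unless it uses all slots of both. For any $F,F_1,\dots,F_r$ among $\mathcal C_k$, $\mathcal D_k$ and $s_i/\sqrt n$, the product formula gives
$$F\cdot(F_1\diamond\dots\diamond F_r)=F\diamond F_1\diamond\dots\diamond F_r+\sum_l\mathrm E(FF_l)\mathop{\diamond}_{l'\ne l}F_{l'}+o_{L^2}(1).$$
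This is the recursion for the Wick polynomials of a Gaussian vector.

Pass to a subsequence on which all covariances converge. By induction, each Wick product above equals the corresponding Wick polynomial in the $F_l$, up to $o(1)$ in $L^2$. Taking expectations shows that the limiting joint moments are Gaussian. Thus the variables and their Wick products converge jointly to a Gaussian family and its Wick products.

Let $G'$ and $G$ be the sums of the limits of the $\mathcal C_k$ and of the $\mathcal D_k$. They are independent, since $\mathrm E\mathcal C_k\mathcal D_l=0$. By Step 1, jointly for $u=0,1$,
$$X_u\xrightarrow{d}(G-u)\exp(G'-\tfrac12\mathrm EG'^2).$$
The exponential is positive, so $f_0\to G$ in law, jointly with $s_i/\sqrt n\to S$.

Among the $\mathcal D_k$, only $\mathcal D_1$ is correlated with $s_i$, and $\mathrm E(\mathcal D_1s_i)=\sqrt n$. Hence $\mathrm E(GS)=1$. Finally, the pairing count in Lemma 4.3 gives $\mathrm E\mathcal D_k^2\le2n\mathbf b^\top\mathbf M^{k-1}\mathbf b$. Summing over $k$ and using (3.1) gives $\mathrm EG^2\le1/J$. $\square$
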